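# A Short Regret Analysis for Contextual Pricing with Doubly Non-Parametric Random Utility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who knows neither the mean utility of a product nor the law of the market noise must learn both from binary sales data. Chen, Chen, Gao and Li (2024) state regret bounds for a policy that estimates the two functions from one exploration sample. We give a short, self-contained proof of their rates. The utility estimate uses the contexts and the sales outcomes, but not the prices. Given the contexts and outcomes it is therefore fixed, while the prices remain independent with explicit densities. This removes the need for uniform convergence of the utility estimate and for concentration over a class of utility functions.

The original statements need one correction: we show by example that boundary bias makes them false for nearest neighbor estimators in general. We prove them for the unchanged policy under the mean square version of the bias bound on which the original proof relies. We also prove the same rates under the original hypotheses alone when the utility is fitted by least squares.

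## 1 Introduction

A good pricing policy depends on a good estimate of demand. In a random utility model, demand is determined by two functions: the mean utility, which varies with the features of the customer and the product, and the distribution of the noise around it. Much of the literature takes at least one of them to be parametric. Chen, Chen, Gao and Li (2024), cited below as CCGL, leave both unrestricted apart from smoothness and regularity.

Their policy first estimates the mean utility. It then estimates the noise distribution by kernel regression on the residuals of the *same* sample. The main difficulty in the analysis is that these residuals are dependent. This paper shows that one application of Bayes' rule removes the difficulty.

### 1.1 Doubly Nonparametric Random Utility Models

In period $t$ the seller sees a context $x_t\in\mathbb R^d$, posts a price $p_t$, and observes $y_t=\mathbb 1(v_t\ge p_t)$, where
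$$v_t=\mu(x_t)+\varepsilon_t .$$
The contexts are i.i.d. with compact support $\mathcal X$. The noises are i.i.d., independent of the contexts, and centered, with support $[-B_\varepsilon,B_\varepsilon]$ and distribution function $F$. Write $S=1-F$ and $f=F'$. Both $\mu$ and $F$ are unknown.

Valuations lie in $[B_v,B-B_v]$ with $B_v>0$. Hence $\mu(\mathcal X)$ lies in
$$V=[B_\varepsilon,B-B_\varepsilon],$$
at distance at least $B_v$ from its endpoints. The expected revenue is $\operatorname{rev}_t(p)=pS(p-\mu(x_t))$. With $p_t^*$ its maximizer, the regret is
$$\operatorname{Reg}(T)=\sum_{t\le T}\mathbb E\,[\operatorname{rev}_t(p_t^*)-\operatorname{rev}_t(p_t)].$$

### 1.2 Main Contributions

The main result of CCGL (Theorems 8 and 9) states that $\operatorname{Reg}(T)\le CT^\gamma[(\log T)^2+d\log T]$ when $F$ has $m\ge2$ derivatives, where
$$\gamma=\frac{2m+1}{4m-1}\vee\frac{d+4}{d+8}\qquad\text{or}\qquad\gamma=\frac{2m+1}{4m-1}\vee\frac{d+8}{d+16}\vee\frac7{13}.\tag{1}$$
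The first exponent is for twice differentiable $\mu$ and distributional nearest neighbors (DNN). The second is for four times differentiable $\mu$ and the two-scale version (TDNN).

Theorem 3 below gives both exponents, with a single logarithm and for every $T\ge2$. The only concentration results used are Bernstein's inequality and Hoeffding's inequality for U-statistics. Table 1 compares the two arguments.

| Step | CCGL | This paper |
|---|---|---|
| Mean utility | Uniform rate, by counting neighbor sets | Mean square rate |
| Reuse of the sample | Kernel bounds uniform over a ball of utility functions, referred to Fan et al. (2022) | Conditioning on contexts and outcomes |
| Price | Bounds on the estimated virtual valuation, then on its inverse | One sign change |
| Summation | Short and long episodes, two regimes per estimator | One geometric sum |

*Table 1: The two proofs.*

The result cannot be proved exactly as printed. Proposition 4 gives an instance satisfying its hypotheses on which the regret is at least of order $T^{2/3}$ for DNN and $T^{10/13}$ for TDNN. The exponents (1) for that instance are $5/9$ and $7/13$. The cause is a bias estimate that holds in the interior of $\mathcal X$ but is used up to the boundary. We repair the statement in two ways.

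- **Same policy.** The bounds hold for DNN and TDNN whenever that bias estimate holds, even just in mean square. We verify it under an explicit boundary condition, and we quantify the additional regret without that condition.
- **Same hypotheses.** The bounds hold with no additional condition if piecewise polynomial least squares replaces nearest neighbors. The rest of the policy is unchanged.

### 1.3 Literature and Organization

**Contextual pricing under random choice models.** Javanmard and Nazerzadeh (2019) study linear utilities with a known noise law. Fan, Guo and Yu (2022) allow an unknown noise law. The scheme analyzed here, the exponent $\frac{2m+1}{4m-1}$, and the balance between exploration and squared price error come from their work. CCGL extend the scheme to nonparametric utilities.

Later papers design different policies. Gong, You and Zhang (2024) need only a Lipschitz $F$. Chai, Duan, Fan and Wang (2026) obtain faster rates under feature diversity. Fan, Han, Lv, Xu and Zhou (2026) improve the first term in (1) to $\frac{2m-1}{4m-3}$ and allow any Hölder smoothness of $\mu$, using binning and bandit convex optimization. For general utilities, all three start from a sup-norm guarantee on the utility estimate. We do not improve on their rates.

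**Regression on estimated covariates.** Mammen, Rothe and Schienle (2012) develop a general theory for such two-stage estimators. Fan et al. (2022) control the second stage uniformly over a finite-dimensional parameter. CCGL invoke the same technique over a sup-norm ball of functions, although such a ball has no finite nets at small scales. Our proof does not use this step. Conditioning on a binary outcome is familiar from case-control studies (Prentice and Pyke, 1979), but we know of no earlier use of it for this problem.

**Estimators of the mean utility.** DNN is studied by Steele (2009) and Biau, Cérou and Guyader (2010). TDNN and its interior bias expansion are due to Demirkaya et al. (2022); we rederive the expansion in order to track the boundary. Boundary bias of local averages is classical (Fan and Gijbels, 1996). Our least squares predictor uses the device of Vovk (2001) and Azoury and Warmuth (2001). Its analysis by exchangeability follows Forster and Warmuth (2002); see Yang, Kuchibhotla and Tchetgen Tchetgen (2023) for series regression.

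*Organization.* Section 2 describes the policy, Section 3 states the guarantees, and Section 4 gives the counterexample. The appendices contain all proofs.

## 2 Doubly Non-Parametric Learning and Decision

> **Algorithm 1** (CCGL). *Input:* $B$, $n_0$, $\gamma\in(0,1)$, a kernel $K$, and a search interval $J$.
>
> In episode $k=1,2,\dots$, of length $n_k=2^{k-1}n_0$, put $n=\lceil n_k^\gamma\rceil$.
>
> 1. *Exploration.* In the first $n$ periods, post independent $\operatorname{Unif}(0,B)$ prices. Call the resulting sample $(x_i,p_i,y_i)_{i\le n}$.
> 2. *Estimation.* From $\mathcal D=(x_i,y_i)_{i\le n}$, compute fitted utilities $\hat\mu_1,\dots,\hat\mu_n$ and a predictor $\hat\mu(\cdot)$. Then compute $\hat S$ by (4).
> 3. *Commitment.* In each remaining period, post the price $\hat p(\hat\mu(x_t))$ defined in Section 2.3.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model, including $d$ as in CCGL, and on the tuning constants. They do not depend on $n$, $T$ or the context. Estimates within an episode are asserted for all $n$ larger than a constant.

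### 2.1 Mean Utility Function Estimation

Put $Y_i=By_i$. Since $p_i$ is uniform,
$$\mathbb E[Y_i\mid x_i]=\mathbb E[v_i\mid x_i]=\mu(x_i).\tag{2}$$
Let $\beta\in\{2,4\}$ be the smoothness of $\mu$, and set
$$a=\frac2d\quad(\beta=2),\qquad a=3\wedge\frac4d\quad(\beta=4),\qquad s\asymp n^{1/(1+2a)}.\tag{3}$$
These are the subsampling scales in the proofs of CCGL. Both exponents in (1) now read $\gamma=\frac{2m+1}{4m-1}\vee\frac{1+2a}{1+4a}$.

**Nearest neighbors.** For each subsample of size $s$, take the response $Y_i$ of the context closest to $x$. The DNN estimate $\hat\mu(x)$, used when $\beta=2$, averages these responses over all $\binom ns$ subsamples.

The TDNN estimate, used when $\beta=4$, is a linear combination of DNN estimates at two scales $s_1,s_2\asymp s$, with $s_1/s_2$ bounded away from $1$. Its coefficients solve
$$\alpha_1+\alpha_2=1,\qquad\alpha_1s_1^{-2/d}+\alpha_2s_2^{-2/d}=0,$$
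and are bounded. For both estimators, $\hat\mu_i=\hat\mu(x_i)$. For fixed $x$ we write $\operatorname{bias}(x)=\mathbb E\hat\mu(x)-\mu(x)$.

**Least squares.** Partition $\mathbb R^d$ into cubes of side $\tau=n^{-1/(2\beta+d)}$. On each cube, fit a polynomial of degree less than $\beta$ to the pairs $(x_i,Y_i)$. The $\hat\mu_i$ are the fitted values, clipped to the interval $W$ defined in (5). To obtain $\hat\mu(x)$, append the pair $(x,0)$ to the sample, refit, and take the fitted value at $x$.

### 2.2 Utility Noise Distribution Estimation

With bandwidth $b\asymp n^{-1/(2m+1)}$, the Nadaraya–Watson estimate of $S$ is
$$\hat S=\frac{A_1}{A_0+A_1},\qquad A_\ell(z)=\frac B{nb}\sum_{i\le n}\mathbb 1(y_i=\ell)\,K\Big(\frac{p_i-\hat\mu_i-z}{b}\Big).\tag{4}$$
For $z\in J$, the $i$th kernel window stays inside the price range if $\hat\mu_i$ belongs to
$$W=\{u:\ u+z+bt\in[0,B]\text{ for all }z\in J,\ t\in\operatorname{supp}K\}.\tag{5}$$

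### 2.3 Optimal Decision

**Oracle decision.** Let $\phi(z)=z-S(z)/f(z)$. The derivative of $p\mapsto pS(p-v)$ at $p=v+z$ is
$$\psi_v(z)=S(z)+(v+z)S'(z)=-f(z)\,(\phi(z)+v),\qquad|z|<B_\varepsilon.\tag{6}$$
Under Assumption 1 below, the optimal price at utility $v\in V$ is therefore $h(v)=v+z_v\in[0,B]$, where $z_v=\phi^{-1}(-v)$.

**Feasible decision.** Given a utility estimate $u$, let $\hat z$ be the smallest solution in $J$ of
$$z+\hat S(z)/\hat S'(z)=-u.$$
Let $\hat p(u)$ be $u+\hat z$ clipped to $[0,B]$. This is the meaning CCGL give to the estimated inverse of $\phi$ in their Appendix B.3. If $\hat z$ is undefined, any price in $[0,B]$ may be posted.

## 3 Theoretical Guarantees

**Assumption 1** (Noise).

1. The density $f$ is Lipschitz on $\mathbb R$.
2. On $(-B_\varepsilon,B_\varepsilon)$, we have $f>0$ and $\phi'\ge L_\phi>0$.
3. The point $z_v$ exists for each $v\in V$, and $J\subset(-B_\varepsilon,B_\varepsilon)$ is a compact interval containing all these points in its interior.
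4. For some $m\ge2$, $F$ is $m$ times continuously differentiable near $J$.

**Assumption 2** (Kernel). The functions $K$ and $K'$ are Lipschitz and compactly supported, $\int K=1$, and $\int t^jK(t)\,dt=0$ for $1\le j<m$.

**Assumption 3** (Contexts). The function $\mu$ and the context density $g$ are restrictions to $\mathcal X$ of $C^\beta$ functions on $\mathbb R^d$, and $g>0$ on $\mathcal X$.

These follow from the hypotheses of CCGL, which are phrased through a candidate utility $\tilde\mu$, the density $\xi(z;\tilde\mu)$ of $p_i-\tilde\mu(x_i)$, and $F(z;\tilde\mu)=\mathbb P(y_i=0\mid p_i-\tilde\mu(x_i)=z)$. When $\sup|\tilde\mu-\mu|<B_v$, on a neighborhood of $[-B_\varepsilon,B_\varepsilon]$ we have
$$\xi(z;\tilde\mu)=1/B,\qquad F(z;\tilde\mu)=\mathbb E\,F\big(z+\tilde\mu(x_i)-\mu(x_i)\big).\tag{7}$$
We read their assumptions in this range, since $F(z;\tilde\mu)$ can be undefined for large perturbations.

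Their Assumption 1, applied to constant shifts of $\mu$, gives item 1. Their Assumption 4 is item 2, and their search interval satisfies item 3. Their Assumption 2 at $\tilde\mu=\mu$ gives item 4. Our Assumptions 2 and 3 are their Assumption 3 and the conditions of their Theorem 5.

### 3.1 Statistical Convergence Rate of Learning

Let $x$ be a fresh context. We measure the utility estimate by
$$\mathcal R_n=\mathbb E(\hat\mu(x)-\mu(x))^2+\frac1n\sum_{i\le n}\mathbb E(\hat\mu_i-\mu(x_i))^2+\mathbb P(\hat\mu_i\notin W\text{ for some }i).$$

Let $\delta(x)$ be the distance from $x$ to $\partial\mathcal X$. Call $\mathcal X$ *regular* if, for $0<r\le\operatorname{diam}\mathcal X$, every ball of radius $r$ centered in $\mathcal X$ has probability $\gtrsim r^d$, and $\mathbb P(\delta(x)\le r)\lesssim r$. Convex bodies are regular under Assumption 3.

**Theorem 1.** *Let Assumptions 1–3 hold.*

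*(a) For least squares, $\mathcal R_n\lesssim n^{-2\beta/(2\beta+d)}$.*

*(b) For DNN and TDNN, $\mathcal R_n\lesssim s/n+\mathbb E\operatorname{bias}(x)^2$.*

*(c) If $\mathcal X$ is regular, then $\mathbb E\operatorname{bias}(x)^2\lesssim s^{-3/d}$. If also the derivatives of $\mu$ of orders $1,\dots,\beta-1$ vanish on $\partial\mathcal X$, then*
$$\mathbb E\operatorname{bias}(x)^2\lesssim s^{-2a}.\tag{8}$$

The proof in CCGL rests on the assertion $\sup_{\mathcal X}|\operatorname{bias}|\lesssim s^{-a}$, made in their Appendix C. Thus (8) holds on every instance where that step is valid.

For the noise distribution, put
$$\|G\|=\sup_J|G|+\sup_J|G'|,\qquad\Delta=1\wedge\|\hat S-S\|,$$
with $\Delta=1$ if $A_0+A_1$ vanishes somewhere on $J$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For any utility estimator computed from $\mathcal D$,*
$$\mathbb E\Delta^2\lesssim n^{-\frac{2m-2}{2m+1}}\log n+\mathcal R_n .$$

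No smoothness, stability or entropy condition is placed on the estimator.

### 3.2 Regret Analysis of Decision Making

**Theorem 3.** *Let Assumptions 1–3 hold, and run Algorithm 1 with $\gamma$ as in (1). Then*
$$\operatorname{Reg}(T)\lesssim T^\gamma\log T\qquad\text{for all }T\ge2\tag{9}$$
*in each of the following cases:*

*(a) the utility is estimated by DNN or TDNN, and (8) holds;*

*(b) the utility is estimated by least squares.*

*For DNN or TDNN on a regular support, whether or not (8) holds,*
$$\operatorname{Reg}(T)\lesssim T^\gamma\log T+T^{1-\frac{3\gamma}{d(1+2a)}}.\tag{10}$$

**Remark 1.** For DNN, the last term in (10) is absorbed by the first when $\gamma\ge\frac{d+4}{d+7}$. In particular, the original DNN bound holds on all regular supports when $m=2$ and $d\le3$.

**Remark 2.** The proof of case (b) uses nothing about the context distribution except that its support is bounded.

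## 4 An Example with Boundary Effects

The next result shows that condition (8) cannot simply be dropped from Theorem 3(a), and that the last term in (10) can be attained. It is not used in the upper bounds.

**Proposition 4.** *Let $d=1$, $m=10$, $B=5$, $B_v=B_\varepsilon=1$, and*
$$x_t\sim\operatorname{Unif}(0,1),\qquad\mu(x)=2+x,\qquad f(z)\propto(1-z^2)_+^{11}.$$
*This model satisfies the hypotheses of CCGL. For any admissible $K$ and $J$, and all large $T$, Algorithm 1 has*

- *$\operatorname{Reg}(T)\gtrsim T^{2/3}$ with DNN, where $\gamma=5/9$;*
- *$\operatorname{Reg}(T)\gtrsim T^{10/13}$ with TDNN, where $\gamma=7/13$.*

## 5 Conclusion

Under uniform exploration, the outcomes suffice to estimate the mean utility. The randomness left in the prices can then be used to estimate the noise distribution. The regret analysis reduces to a mean square regression bound and a one-dimensional kernel estimate with conditionally independent terms. The choice of regression method enters only through $\mathcal R_n$.

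## Appendix A: Proof of the Regret Bounds (Theorem 3)

*Step 1. The loss in one period.* We use the following deterministic fact, proved in Appendix B.2.

**Lemma 5.** *Under Assumption 1, $|\hat p(u)-h(v)|\lesssim\Delta+|u-v|$ for all $u\in\mathbb R$ and $v\in V$.*

The derivative of $\operatorname{rev}_t$ is Lipschitz on $[0,B]$ and vanishes at $p_t^*=h(\mu(x_t))$. Hence, in a commitment period,
$$\operatorname{rev}_t(p_t^*)-\operatorname{rev}_t(p_t)\lesssim(p_t-p_t^*)^2\lesssim\Delta^2+(\hat\mu(x_t)-\mu(x_t))^2 .$$
By Theorem 2, the expected loss is $\lesssim n^{-\frac{2m-2}{2m+1}}\log n+\mathcal R_n$.

*Step 2. Summation.* Suppose $\mathcal R_n\lesssim n^{-\rho}$ with $0<\rho<1$. Each exploration period loses at most $B$. So the regret of episode $k$ is at most a constant times
$$n_k^\gamma+n_k^{1-\gamma\frac{2m-2}{2m+1}}\log n_k+n_k^{1-\gamma\rho}.$$
The middle exponent is at most $\gamma$, because $\gamma\ge\frac{2m+1}{4m-1}$. The finitely many episodes with small $n$ cost $O(1)$. The lengths $n_k$ double, and $n_k\le T+n_0$ for every episode begun by time $T$. Therefore
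$$\operatorname{Reg}(T)\lesssim T^\gamma\log T+T^{1-\gamma\rho}.$$

In cases (a) and (b), Theorem 1 allows $\rho=\frac{2a}{1+2a}$, since $s/n\asymp s^{-2a}$ and $a\le\beta/d$. Then $\gamma\ge\frac{1+2a}{1+4a}=\frac1{1+\rho}$, which gives (9). On a regular support, Theorem 1 allows $\rho=\frac3{d(1+2a)}$, since $2a\ge3/d$. This gives (10). ∎

## Appendix B: Proofs for the Noise Distribution and the Price

### B.1 Proof of Theorem 2

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). Let $Z_1,\dots,Z_n$ be independent, with $|Z_i|\le M$ and $\mathbb EZ_i^2\le\sigma^2$. Then, with probability at least $1-2e^{-t}$, their average is within $\sigma\sqrt{2t/n}+2Mt/n$ of its mean.

*Step 1. Condition on $\mathcal D$.* Put $G_0=F$, $G_1=S$, and $\pi_\ell(x)=\mathbb P(y_i=\ell\mid x_i=x)$. By (2), $\pi_1=\mu/B$ and $\pi_0=1-\mu/B$, so both are at least $B_v/B$.

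The triples $(x_i,p_i,y_i)$ are independent. Hence the prices are independent given $\mathcal D$, and by Bayes' rule $p_i$ has conditional density
$$\frac{G_{y_i}(p-\mu(x_i))}{B\,\pi_{y_i}(x_i)}\le\frac1{B_v},\qquad0\le p\le B.\tag{11}$$
The errors $e_i=\hat\mu_i-\mu(x_i)$ and the event $\mathcal E=\{\hat\mu_i\in W\text{ for all }i\}$ are determined by $\mathcal D$. Fix $\ell\in\{0,1\}$, and let $\bar A_\ell=\mathbb E[A_\ell\mid\mathcal D]$. Since $K'$ is bounded, $\bar A_\ell'=\mathbb E[A_\ell'\mid\mathcal D]$.

*Step 2. The conditional mean.* On $\mathcal E$, integrate (4) against (11) and substitute $p=\hat\mu_i+z+bt$. For $z\in J$ this gives
$$\bar A_\ell(z)=\frac1n\sum_{i\le n}w_i\int K(t)\,G_\ell(z+e_i+bt)\,dt,\qquad w_i=\frac{\mathbb 1(y_i=\ell)}{\pi_\ell(x_i)} .$$
The $w_i$ are i.i.d. and bounded, with mean $1$. So their average $\bar w$ satisfies $\mathbb E(\bar w-1)^2\lesssim1/n$.

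Since $G_\ell$ and $G_\ell'$ are Lipschitz, deleting $e_i$ changes the $i$th integral by $O(|e_i|)$ in $\|\cdot\|$. By Taylor's formula and the vanishing moments of $K$, the resulting integral is within $O(b^{m-1})$ of $G_\ell$ in $\|\cdot\|$. Thus, on $\mathcal E$,
$$\|\bar A_\ell-G_\ell\|\lesssim b^{m-1}+\frac1n\sum_{i\le n}|e_i|+|\bar w-1|.\tag{12}$$

*Step 3. The fluctuation.* Given $\mathcal D$, each of $A_\ell(z)$ and $A_\ell'(z)$ is an average of $n$ independent terms of size $O(b^{-2})$. By (11), each term is nonzero with probability $O(b)$, so its second moment is $O(b^{-3})$.

Apply Bernstein's inequality with $t=2\log n$ at the $O(n)$ points of a grid of mesh $1/n$ in $J$. To pass between grid points, note that $A_\ell$, $A_\ell'$ and their conditional means are $O(b^{-3})$-Lipschitz. Since $1/(nb^3)\asymp b^{2m-2}$, with probability $1-O(1/n)$ we get
$$\|A_\ell-\bar A_\ell\|\lesssim\sqrt{\frac{\log n}{nb^3}}+\frac{\log n}{nb^2}+\frac1{nb^3}\lesssim b^{m-1}\sqrt{\log n}.\tag{13}$$

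*Step 4. The quotient.* Let $\eta=\|A_0-F\|+\|A_1-S\|$, so that $\|A_0+A_1-1\|\le\eta$. If $\eta\le1/2$, the quotient rule gives $\Delta\lesssim\eta$. Otherwise the same bound is trivial.

Use (12) and (13) where they hold, and $\Delta\le1$ elsewhere. By Cauchy–Schwarz,
$$\mathbb E\Delta^2\lesssim b^{2m-2}\log n+\frac1n\sum_{i\le n}\mathbb Ee_i^2+\frac1n+\mathbb P(\mathcal E^c).$$
This proves the theorem, because $1/n\lesssim b^{2m-2}$. ∎

### B.2 Proof of Lemma 5

By (6) and Assumption 1, $\psi_v(z)$ has the sign of $z_v-z$ on $J$, and
$$|\psi_v(z)|\gtrsim|z-z_v|,\qquad z\in J.\tag{14}$$

Both prices lie in $[0,B]$, so we may assume that $\eta=\Delta+|u-v|$ is below a small constant. Then $\hat S'<0$ on $J$. The solutions of the equation defining $\hat z$ are therefore the zeros of
$$\hat\psi(z)=\hat S(z)+(u+z)\hat S'(z),$$
and $\sup_J|\hat\psi-\psi_v|\lesssim\eta$.

The points $z_v$ stay a fixed distance from the endpoints of $J$. So by (14), $\hat\psi$ changes sign on $J$, and $\hat z$ exists. By (14) again,
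$$|\hat z-z_v|\lesssim|\psi_v(\hat z)|=|\psi_v(\hat z)-\hat\psi(\hat z)|\lesssim\eta .$$
Hence $|u+\hat z-h(v)|\lesssim\eta$. Clipping to $[0,B]$ does not increase this distance. ∎

## Appendix C: Proofs for the Mean Utility (Theorem 1)

Since $J$ is a compact subset of $(-B_\varepsilon,B_\varepsilon)$ and $b\to0$, we have $V\subset W$ for large $n$.

### C.1 Least squares

The unclipped fitted vector is $HY$, where $H$ is an orthogonal projection determined by the contexts. Its rank is $O(\tau^{-d})$, because $\mathcal X$ meets that many cubes. Let $\boldsymbol\mu=(\mu(x_i))_{i\le n}$. Taylor approximation on each cube and (2) give
$$\frac1n\mathbb E|HY-\boldsymbol\mu|^2=\frac1n\mathbb E|H\boldsymbol\mu-\boldsymbol\mu|^2+\frac1n\mathbb E|H(Y-\boldsymbol\mu)|^2\lesssim\tau^{2\beta}+\frac{\tau^{-d}}n\asymp n^{-\frac{2\beta}{2\beta+d}}.$$
Clipping to $W$ does not increase these errors, and it makes the last term of $\mathcal R_n$ zero.

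For the prediction, give the fresh context an unobserved response $Y_{n+1}$, generated like the others. Let $H$ now be the projection for all $n+1$ points. Then
$$\hat\mu(x)=(HY)_{n+1}-H_{n+1,n+1}Y_{n+1}.$$
By exchangeability, the mean square error of the first term equals the average in-sample error, which is bounded as above. For the second term, $|Y_{n+1}|\le B$ and
$$\mathbb EH_{n+1,n+1}^2\le\mathbb EH_{n+1,n+1}=\frac{\mathbb E\operatorname{tr}H}{n+1}\lesssim\frac{\tau^{-d}}n .$$
This proves (a). ∎

### C.2 Reduction of DNN and TDNN to their bias

Hoeffding (1963, Section 5a) shows that a U-statistic of order $s$ in $n$ i.i.d. observations, with kernel values in $[0,B]$, deviates from its mean by $t$ or more with probability at most $2\exp(-2\lfloor n/s\rfloor t^2/B^2)$. At a fixed $x$, DNN is such a statistic. So both estimators satisfy
$$\mathbb P(|\hat\mu(x)-\mathbb E\hat\mu(x)|\ge t)\le4e^{-cnt^2/s},\qquad\operatorname{Var}\hat\mu(x)\lesssim s/n,\tag{15}$$
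for a constant $c>0$. This bounds the first term of $\mathcal R_n$.

A fraction $O(s/n)$ of the subsamples contain observation $i$. Hence $\hat\mu_i$ is within $O(s/n)$ of the prediction at $x_i$ from the other $n-1$ observations. That predictor has the same bias function and also satisfies (15). This bounds the second term.

By compactness, balls of any fixed radius centered in $\mathcal X$ have probability bounded below. So the distance from $x$ to its nearest neighbor tends to zero in probability, uniformly in $x\in\mathcal X$, and $\sup_{\mathcal X}|\operatorname{bias}|\to0$. Taking $t=B_v/2$ in (15), the third term is at most $4ne^{-c'n/s}\lesssim s/n$. This proves (b). ∎

### C.3 The bias

Fix $x\in\mathcal X$. Let $N$ be its nearest neighbor among $s$ contexts, and let $R=|N-x|$. Let $P(r)$ be the probability of the ball of radius $r$ about $x$, and put $U=P(R)$. Whatever $x$ is, $U$ is distributed as the minimum of $s$ independent uniform variables. So, for fixed $t>0$,
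$$\mathbb EU^t=\frac{\Gamma(1+t)\Gamma(s+1)}{\Gamma(s+1+t)}=\Gamma(1+t)\,s^{-t}\,(1+O(1/s)).\tag{16}$$
Regularity gives $R\asymp U^{1/d}$.

The DNN bias is $\mathbb EM(R)$, where $M(r)$ is the mean of $\mu(x_1)-\mu(x)$ given $|x_1-x|=r$. Take $q=\beta$ if the boundary condition in (c) holds, and $q=1$ otherwise. We claim that
$$M(r)=\lambda(x)P(r)^{2/d}+O\big(r^\beta+r^q\,\mathbb 1(r>\delta(x))\big),\tag{17}$$
where $\lambda=0$ if $\beta=2$, and $|\lambda|\lesssim|\nabla\mu|+|\nabla^2\mu|$ if $\beta=4$.

*Case I: $r\le\delta(x)$.* Here $M(r)$ is the average of $(\mu-\mu(x))g$ over the sphere of radius $r$ about $x$, divided by the average of $g$. Odd Taylor terms average to zero, so $M(r)=O(r^2)$. This settles $\beta=2$.

If $\beta=4$, the numerator is $c_1(x)r^2+O(r^4)$ with $|c_1|\lesssim|\nabla\mu|+|\nabla^2\mu|$. The denominator is $g(x)+O(r^2)$ and is bounded below. Also $P(r)^{2/d}=c_2(x)r^2+O(r^4)$ with $c_2\asymp1$. So (17) holds with $\lambda=c_1/(gc_2)$.

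*Case II: $r>\delta(x)$.* Expand $\mu$ about a boundary point nearest to $x$. This shows that $M(r)$ and $\lambda(x)r^2$ are both $O(r^q)$. Since $P(r)^{2/d}\lesssim r^2$, (17) follows.

Now put $r=R$ in (17) and use (16). The $O(r^\beta)$ term contributes $O(s^{-\beta/d})$. For TDNN, the coefficients $\alpha_1,\alpha_2$ cancel the leading part of the $\lambda$ term and leave $O(s^{-1-2/d})$. Both contributions are $O(s^{-a})$.

It remains to average the square of the boundary contribution over a random $x$. Since $U$ is independent of $x$, Jensen's inequality and regularity bound this, at each scale, by a constant times
$$\mathbb E\big[U^{2q/d}\,\mathbb 1(\delta(x)\le CU^{1/d})\big]\lesssim\mathbb EU^{(2q+1)/d}\lesssim s^{-(2q+1)/d}.$$
Thus $\mathbb E\operatorname{bias}(x)^2\lesssim s^{-2a}+s^{-(2q+1)/d}$. Since $3/d\le2a\le2\beta/d$, the choices $q=1$ and $q=\beta$ prove (c). ∎

## Appendix D: Proof of Proposition 4

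*Step 1. The hypotheses hold.* We have $F\in C^{11}(\mathbb R)$. The density $f$ is log-concave, so $S/f$ is nonincreasing and $\phi'\ge1$. Also $\phi(z)\to-\infty$ as $z\downarrow-1$, and $\phi(0)=-1/(2f(0))>-1$. Hence $z_v\in(-1,0)$ for every $v\in V=[1,4]$. Together with (7), this verifies the hypotheses of CCGL.

On $(-1,0)$ we have $\phi'=2+Sf'/f^2\ge2$. Therefore
$$h'(v)=1-1/\phi'(z_v)\in[\tfrac12,1],\qquad v\in V.\tag{18}$$

*Step 2. The bias near $0$.* For $x\le1/2$, neighbors within distance $x$ contribute nothing to the bias, by symmetry. So the DNN bias is
$$s\int_x^{1-x}r(1-x-r)^{s-1}\,dr=x(1-2x)^s+\frac{(1-2x)^{s+1}}{s+1}.$$
For small $\theta>0$ and $0\le x\le\theta/s$, this equals $s^{-1}(1+O(\theta+1/s))$. The TDNN coefficients in dimension one satisfy $\alpha_1/s_1+\alpha_2/s_2=1/(s_1+s_2)$. Fixing $\theta$ small enough, both estimators have positive bias $\asymp1/s$ on $[0,\theta/s]$.

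*Step 3. The loss.* Here $s\asymp n^{1/5}$ for DNN and $s\asymp n^{1/7}$ for TDNN. By (15) and Theorems 1 and 2,
$$\operatorname{Var}\hat\mu(x)\lesssim s/n=o(s^{-2}),\qquad\mathbb E\Delta^2\lesssim n^{-6/7}\log n+s^{-3}=o(s^{-2}).$$
So, with probability tending to one uniformly in $x\in[0,\theta/s]$, we have $\hat\mu(x)-\mu(x)\asymp1/s$ and $\Delta=o(1/s)$.

On this event $\hat\mu(x)\in V$, and Lemma 5 with $u=v=\hat\mu(x)$ shows that the posted price is $h(\hat\mu(x))+o(1/s)$. By (18), it exceeds the optimal price by an amount $\asymp1/s$. Integrating (14), the revenue loss is $\gtrsim s^{-2}$. A context falls in $[0,\theta/s]$ with probability $\theta/s$, so each commitment period has expected loss $\gtrsim s^{-3}$.

The last episode completed by time $T$ has $\asymp T$ commitment periods and $n\asymp T^\gamma$. In that episode, $s\asymp T^{1/9}$ for DNN and $s\asymp T^{1/13}$ for TDNN. The bound $\operatorname{Reg}(T)\gtrsim Ts^{-3}$ gives $T^{2/3}$ and $T^{10/13}$, respectively. ∎
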